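# SPLITTING WITH POLYLOGARITHMICALLY MANY RESOLVENTS FOR THE SUM OF A MARKOV GENERATOR AND A LOCAL MONOTONE OPERATOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a pointwise, possibly multivalued, maximal monotone operator. Let $B$ be a linear operator whose resolvents obey the maximum principle and whose inverse is bounded in $L^\infty$. Suppose that $A(u)+Bu\ni f$ has a solution for which $f$ and $Bu$ are bounded. We compute it in the maximum norm, with accuracy $\varepsilon$ relative to these bounds, from $O(\ell)$ resolvents of $A$ and $O(\ell^4\log\ell)$ resolvents of $B$ and pointwise operations, where $\ell=\log(1/\varepsilon)$ and arithmetic is exact. The constants are absolute. No symmetry, commutativity or regularity of the free boundary is assumed. We give applications to evolution equations and obstacle problems. Two counter-examples show that no such bound holds for linear combinations of resolvent steps alone, or when the maximum principle is replaced by monotonicity.

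Our subject is the stationary problem

$$A(u)+Bu\ni f \tag{1}$$

and its evolution counterpart

$$\frac{du}{dt}+A(u)+Bu\ni f,\qquad u(0)=u^0. \tag{2}$$

A splitting algorithm has access to the two operators only through their separate resolvents $J_A^\lambda=(I+\lambda A)^{-1}$ and $J_B^\lambda=(I+\lambda B)^{-1}$, where $\lambda$ is a positive *number*.

Lions and Mercier [12] extended the Peaceman–Rachford and Douglas–Rachford algorithms to multivalued maximal monotone operators. They tested them on obstacle problems, with $B=-\Delta$ and with $B=d/dx$. There $J_A^\lambda$ is a truncation and $J_B^\lambda$ is an unconstrained linear problem, whereas $J_{A+B}^\lambda$ is again a free boundary problem. One would therefore like to know *how many unconstrained linear problems the constrained problem really costs*.

For commuting symmetric positive definite matrices, a cycle of parameters $\lambda$ gains one digit in $O(\log\kappa)$ steps, where $\kappa$ is the condition number [16]. Commutativity already fails on nonrectangular domains [3], and the nonlinear theory gives much less. If $A$ is a subdifferential and $B$ is the gradient of a smooth strongly convex function, the sharp count for the two algorithms is of order $\sqrt\kappa$ per digit [9]. Without such assumptions the general rates are sublinear [6]. Polynomial lower bounds hold for general methods based on proximal oracles [19].

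We prove that a polylogarithmic count is recovered, without commutativity, on a class containing both test problems of [12]. In this class, $A$ acts pointwise, $B$ is linear and obeys the maximum principle, and $B^{-1}$, $f$ and the multiplier $f-Bu$ are bounded in $L^\infty$. Accuracy $\varepsilon$ relative to these bounds then costs

$$O\big(\log^4(1/\varepsilon)\,\log\log(1/\varepsilon)\big)$$

resolvents. The operator $B$ may be unbounded, nonsymmetric and nonlocal. Unlike the classical algorithms, ours also uses pointwise operations, such as products and quotients of the computed functions.

Other fast methods need more access to $B$. Active set methods, whose iteration counts can grow under mesh refinement [15], and proximal Galerkin methods [10] solve linear systems which change with the iterate. So does the interior point method of Vladu [18], which takes $\widetilde O(N^{1/3})$ systems for symmetric M-matrices of order $N$. The nearly linear time algorithm of Chen, Peng and Wang [4] works on the entries of a symmetric graph Laplacian.

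For a splitting algorithm, the difficulty is present already in the linear equation $(I+B+V)u=g$, where $V\ge0$ is a large and irregular function. Fictitious domain methods, such as [17], reduce Dirichlet problems to problems on a simpler domain, but their analysis uses regularity of the boundary. Iterations built on a homogeneous reference medium, such as [7], [14], have counts which grow like a power of the contrast. Our main contribution, Theorem 2, solves this equation with a number of resolvents of $B$ which is polylogarithmic in $\sup V$, for every bounded measurable $V\ge 0$ and every $B$ obeying the maximum principle.

Section 1 treats the stationary problem, first in the linear case and then in general. Section 2 treats the evolution equation. Examples and counter-examples are in § 3, and § 4 discusses the limits of the results.

## 1. The stationary case

### 1.1. Assumptions and main result

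Let $\Omega$ be a measure space and let $X=L^\infty(\Omega)$ be the real space, with norm $\|\cdot\|$. A finite set $\Omega$ is allowed. Inequalities between functions hold almost everywhere, and a function is identified with the corresponding multiplication operator.

**(H1)** *The operator $B:D(B)\subset X\to X$ is linear. For every $\sigma>0$, $\sigma+B$ is a bijection from $D(B)$ onto $X$, and $R_\sigma=(\sigma+B)^{-1}$ satisfies*

$$0\le g\le1\quad\Longrightarrow\quad 0\le\sigma R_\sigma g\le1 .$$

Thus $\sigma R_\sigma=J_B^{1/\sigma}$. This is the maximum principle satisfied when $-B$ is a Markov generator, possibly with killing. It holds for every matrix with nonpositive off-diagonal entries and nonnegative row sums.

**(H2)** *The relation $a\in A(u)$ means $a(x)\in\beta(x,u(x))$ a.e., where each $\beta(x,\cdot)$ is a maximal monotone graph in $\mathbb R\times\mathbb R$, whose resolvents are measurable in $x$.*

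**(H3)** *The operator $B$ has an inverse defined on $X$, with $\|B^{-1}\|\le T$. There are $\bar u\in D(B)$ and $\bar a\in A(\bar u)$ such that*

$$\bar a+B\bar u=f,\qquad \|f\|\le M,\qquad\|\bar a\|\le M .$$

*The positive numbers $T$ and $M$ are known.*

A *pointwise operation* is a sum, difference, product, quotient, maximum, minimum, square root or logarithm of constants and functions already computed. Arithmetic is exact. All constants implied by $O(\cdot)$ in §§ 1 and 2 are absolute.

**THEOREM 1.** *Assume* (H1)–(H3). *Let $0<\varepsilon\le1/10$ and $\ell=\log(1/\varepsilon)$. A function $u$ with*

$$\|u-\bar u\|\le\varepsilon\,TM$$

*can be computed from $f$ by $O(\ell)$ evaluations of a resolvent of $A$, $O(\ell^4\log\ell)$ evaluations of resolvents of $B$, and $O(\ell^4\log\ell)$ pointwise operations. The sequence of operations and their scalar parameters depend only on $\varepsilon$, $T$ and $M$.*

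The proof occupies the rest of this section. Each algorithm below uses a bounded number of pointwise operations per resolvent, so we count only resolvents.

### 1.2. The linear case

For $\sigma>0$ and $0\le V\in X$, put

$$P_\sigma^V=I+R_\sigma V .$$

The equation $(\sigma+B+V)u=g$ is equivalent to $P_\sigma^Vu=R_\sigma g$. Applying $P_\sigma^V$ costs one resolvent of $B$.

**THEOREM 2.** *Assume* (H1). *Let $\sigma>0$, let $K\ge1$ be an integer, and let $0\le V\le2^{K-3}\sigma$. For every $\psi\in X$, Algorithm I below computes $z\in X$ with*

$$\|P_\sigma^Vz-\psi\|\le\tfrac12\|\psi\|, \tag{3}$$

*using $O(K^2\log(K+1))$ resolvents of $B$. Consequently, for $0<\varepsilon\le1/2$, the function $(\sigma+B+V)^{-1}g$ can be computed with error at most $\varepsilon\|g\|/\sigma$ from $O(K^2\log(K+1)\log(1/\varepsilon))$ resolvents of $B$.*

#### 1.2.1. Preliminary results

We first collect standard consequences of the maximum principle.

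**LEMMA 1.** *Assume* (H1), *and let $\sigma>0$ and $0\le V\in X$.*

(i) *The operator $G=G_\sigma^V=(\sigma+B+V)^{-1}$ is defined on $X$ and preserves positivity. With $P=P_\sigma^V$ and $Qg=G(Vg)$, we have*

$$P^{-1}=I-Q,\qquad P^{-1}R_\sigma=G,\qquad R_\sigma VP^{-1}=Q. \tag{4}$$

*The function $w=w_\sigma^V=P^{-1}1=1-Q1$ satisfies*

$$0\le\sigma G1\le w\le1,\qquad |Qg|\le(1-w)\|g\|. \tag{5}$$

*In particular $\|P^{-1}\|\le2$.*

(ii) *We have*

$$w_{2\sigma}^V-w_\sigma^V=\sigma G_\sigma^V(1-w_{2\sigma}^V),\qquad \tfrac12w_{2\sigma}^V\le w_\sigma^V\le w_{2\sigma}^V. \tag{6}$$

(iii) *Let $y\in D(B)$ and let $m\ge0$ be a constant. If $(\sigma+B)y\le\sigma m$ on the set $\{y>m\}$, then $y\le m$.*

*Proof.* (i) Let $c=\|V\|$. The equation $(\sigma+B+V)y=g$ is equivalent to

$$y=R_{\sigma+c}\big(g+(c-V)y\big).$$

The right side is an order preserving contraction in $y$, with ratio at most $c/(\sigma+c)$. Hence $G$ exists and preserves positivity. For $g=\sigma+V$, the contraction preserves the set $\{0\le y\le1\}$. This gives $\sigma G1+Q1\le1$, and (5) follows. The identities (4) follow from $R_\sigma-G=R_\sigma VG=GVR_\sigma$.

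(ii) We omit the superscript $V$. The resolvent identity $G_\sigma-G_{2\sigma}=\sigma G_\sigma G_{2\sigma}=\sigma G_{2\sigma}G_\sigma$, applied to the function $V$, gives

$$w_{2\sigma}-w_\sigma=\sigma G_\sigma(1-w_{2\sigma})=\sigma G_{2\sigma}(1-w_\sigma).$$

By (5), the last expression lies between $0$ and $\sigma G_{2\sigma}1\le w_{2\sigma}/2$.

(iii) Let $m'>m$. Take $V=c\,1_{\{y\le m\}}$, with $c(m'-m)\ge\|(\sigma+B)y\|$. Then $(\sigma+B+V)y\le(\sigma+V)m'$ on all of $\Omega$. Hence $y\le m'(\sigma G1+Q1)\le m'$. Now let $m'\downarrow m$. $\square$

The next lemma shows that $P$ is easy to invert when $w$ is bounded below, however large $V$ may be.

**LEMMA 2.** *Suppose $w_\sigma^V\ge\omega$, where $0<\omega\le1$, and let $0<\xi<1$. Put $\rho=1-\omega/2$ and*

$$y^0=0,\qquad y^{n+1}=y^n+(1-\rho^2)(\varphi-P_\sigma^Vy^n). \tag{7}$$

*Then $\|P_\sigma^Vy^n-\varphi\|\le\xi\|\varphi\|$ for $n=\big\lceil\frac2\omega\log\frac2{\omega\xi}\big\rceil$.*

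*Proof.* By (4) and (5), $P=(I-Q)^{-1}$ and $\|Q\|\le1-\omega<\rho$. Hence $\varphi-Py^n=\chi(Q)^n\varphi$, where

$$\chi(\zeta)=1-\frac{1-\rho^2}{1-\zeta}=\frac{\rho^2-\zeta}{1-\zeta}.$$

On the circle $|\zeta|=\rho$ we have $\rho^2-\zeta=\zeta(\bar\zeta-1)$, so $|\chi|=\rho$ there. By Cauchy's estimate, the $j$th Taylor coefficient of $\chi^n$ has modulus at most $\rho^{n-j}$. Therefore

$$\|\chi(Q)^n\|\le\rho^n\sum_{j\ge0}\Big(\frac{1-\omega}{\rho}\Big)^j\le\frac2\omega\,e^{-n\omega/2}\le\xi.\qquad\square$$

In general $w$ is very small on the set where $V$ is large. Our remedy rests on an exact identity. Let $\eta>0$ and $V'=Vw/(w+\eta)$. Then $P_\sigma^{V'}(w+\eta)=P_\sigma^Vw+\eta=1+\eta$, that is,

$$w_\sigma^{V'}=\frac{w+\eta}{1+\eta}. \tag{8}$$

Weakening the potential in this way changes $w$ by at most $\eta$, and makes Lemma 2 applicable. By (6), it stays applicable when $\sigma$ is halved. We shall start from a large value of $\sigma$ and alternate these two operations. The weakened potentials will supply the corrections for the original one.

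#### 1.2.2. The algorithm

Put

$$\sigma_k=2^{K-k}\sigma\quad(0\le k\le K),\qquad\eta=\frac1{20K},\qquad\omega=\frac\eta4,\qquad\xi=\frac\eta{16}.$$

We shall construct weights $\theta_k\in X$ and potentials $V_k=\theta_kV$. Let $S_k\varphi$ be the result of the iteration (7) for $P_{\sigma_k}^{V_k}$, with the number of steps given in Lemma 2.

**ALGORITHM I.** *Set $\theta_0=1$ and, for $k=0,\dots,K-1$,*

$$\hat w_k=S_k1,\qquad\theta_{k+1}=\theta_k\,\frac{\hat w_k}{\hat w_k+\eta}. \tag{9}$$

*Then set $z_0=\psi$ and, for $k=1,\dots,K$,*

$$h_k=R_{\sigma_{k-1}}(Vz_{k-1}),\qquad y_k=S_k(\sigma_kR_{\sigma_k}h_k),\qquad z_k=z_{k-1}-\theta_ky_k. \tag{10}$$

*Return $z=z_K$.*

#### 1.2.3. Convergence of Algorithm I

We write

$$w_k=w_{\sigma_k}^{V_k},\qquad w_k'=w_{\sigma_{k-1}}^{V_k},\qquad d_k=w_k'-w_k,$$

the last two for $k\ge1$. By (6), $d_k\ge0$.

**LEMMA 3.** *Under the assumptions of Theorem 2, the weights* (9) *are well defined, $0\le\theta_k\le1$, and $w_k\ge\omega$ for $0\le k\le K$. Moreover*

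$$\sum_{k=1}^K(1-\theta_k)\,d_k\le\frac1{10}, \tag{11}$$

$$1-w_{\sigma_{k-1}}^V\le2(1-w_k')\qquad(1\le k\le K). \tag{12}$$

*Proof.* By (5), $w_0\ge1-\|V\|/\sigma_0\ge7/8$. Suppose that $0\le\theta_k\le1$ and $w_k\ge\omega$. By Lemma 2, $P_{\sigma_k}^{V_k}\hat w_k=1+r$ with $\|r\|\le\xi$. Hence $\|\hat w_k-w_k\|\le2\xi$ and $\hat w_k\ge\omega-2\xi=2\xi>0$. It follows that $0\le\theta_{k+1}\le\theta_k$.

As in (8), we have $P_{\sigma_k}^{V_{k+1}}(\hat w_k+\eta)=1+\eta+r$, so

$$\|(1+\eta)w_{k+1}'-(\hat w_k+\eta)\|\le2\xi. \tag{13}$$

Thus $w_{k+1}'\ge\eta/(1+\eta)\ge\eta/2$, and (6) gives $w_{k+1}\ge\omega$. This completes the induction.

By (9),

$$(1-\theta_{k+1})(\hat w_k+\eta)=(1-\theta_k)\hat w_k+\eta .$$

Together with (13), this yields

$$(1-\theta_{k+1})w_{k+1}'\le(1-\theta_k)w_k+\eta+4\xi\le(1-\theta_k)w_k+2\eta .$$

We substitute $w'_{k+1}=w_{k+1}+d_{k+1}$ and sum. Since $\theta_0=1$, we obtain

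$$(1-\theta_k)w_k+\sum_{j=1}^k(1-\theta_j)d_j\le2k\eta\le\frac1{10}.$$

This proves (11). It also shows that $(1-\theta_k)w_k'\le1/10$.

To prove (12), let $P$, $Q$ and $w$ be associated with $\sigma_{k-1}$ and the *original* potential $V$. By the definition of $w_k'$,

$$Pw_k'=1+R_{\sigma_{k-1}}\big(V(1-\theta_k)w_k'\big).$$

Applying $P^{-1}$ and using (4) and (5), we get

$$w_k'-w=Q\big((1-\theta_k)w_k'\big)\le\tfrac1{10}(1-w).$$

Hence $1-w_k'\ge\frac9{10}(1-w)$. $\square$

*Proof of Theorem 2.* The output is linear in $\psi$, so we may take $\|\psi\|=1$. Put $g_k=P_{\sigma_k}^Vz_k$. Then $\|g_0-\psi\|\le\|V\|/\sigma_0\le1/8$. We prove by induction that $\|g_k-\psi\|\le1/2$ for all $k$.

Suppose this holds for all indices less than $k$, so that $\|g_{k-1}\|\le3/2$. By (4), $h_k=G_{\sigma_{k-1}}^V(Vg_{k-1})$. Therefore (5) and (12) give

$$\|h_k\|\le\tfrac32,\qquad |h_k|\le3(1-w_k'). \tag{14}$$

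Let $\varphi_k=\sigma_kR_{\sigma_k}h_k$. By Lemmas 2 and 3,

$$P_{\sigma_k}^{V_k}y_k=\varphi_k+r_k,\qquad\|r_k\|\le\tfrac32\xi .$$

By (4), $y_k=\sigma_kG_{\sigma_k}^{V_k}h_k+(P_{\sigma_k}^{V_k})^{-1}r_k$. Using (14) and the identity in (6), we find

$$|y_k|\le3\sigma_kG_{\sigma_k}^{V_k}(1-w_k')+3\xi=3d_k+3\xi. \tag{15}$$

We now compute $g_k$. Since $R_{\sigma_k}-R_{\sigma_{k-1}}=\sigma_kR_{\sigma_k}R_{\sigma_{k-1}}$, we have

$$P_{\sigma_k}^Vz_{k-1}=g_{k-1}+\varphi_k .$$

Since $\theta_kV=V_k$, we also have

$$P_{\sigma_k}^V(\theta_ky_k)=P_{\sigma_k}^{V_k}y_k-(1-\theta_k)y_k=\varphi_k+r_k-(1-\theta_k)y_k .$$

Subtraction gives $g_k-g_{k-1}=(1-\theta_k)y_k-r_k$. By (15),

$$|g_k-g_{k-1}|\le3(1-\theta_k)d_k+5\xi .$$

The same estimate holds at all earlier indices. Summing and using (11), we obtain

$$\|g_k-\psi\|\le\frac18+\frac3{10}+5K\xi=\frac18+\frac3{10}+\frac1{64}<\frac12 .$$

This completes the induction, and the case $k=K$ is (3).

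The algorithm makes $2K$ calls to the maps $S_k$, each costing $O(K\log(K+1))$ resolvents, and uses $2K$ further resolvents. This gives the count.

For the last assertion, start from $u=0$ and repeatedly add to $u$ the output of Algorithm I for $\psi=R_\sigma g-P_\sigma^Vu$. After $n$ corrections the residual is at most $2^{-n}\|g\|/\sigma$. The error is at most twice the residual. $\square$

*Remark 1.* If $-B$ generates a Markov process, $1-w_\sigma^V$ is the probability that the potential $V$ kills the process before an independent exponential time of rate $\sigma$. The function $Vw$ plays the role of an equilibrium measure. The substitution (8) was suggested by the exponential law of the additive functional associated with a last passage time (Azéma [2]).

The function $w$ is also a relative of the landscape function of Filoche and Mayboroda [8]. Halving a shift while updating a diagonal scaling is used for M-matrices in [1], where the inner systems are passed to a solver for diagonally dominant matrices. Iteration (7) is a damped Born series; compare [14].

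### 1.3. Bounded nonlinearities

Let $b(x,s)$ be measurable in $x$, and nondecreasing and uniformly Lipschitz in $s$, with $|b|\le1$. We consider

$$u^*+Bu^*+b(u^*)=f. \tag{16}$$

If $c$ is a Lipschitz constant of $b$, the map $u\mapsto R_{1+c}(f+cu-b(u))$ is a strict contraction. So (16) has a unique solution for each $f\in X$. The constant $c$ will not enter any estimate.

We reduce (16) to linear problems with a potential, by a proximal iteration and Newton's method. Logarithmic proximal terms for obstacle problems are used in [10]. The stability of exponential nonlinearities in the maximum norm is exploited for Newton's method in [5]. We claim no novelty for the principle of this reduction, but we prove the version we need, in which the inner problems are solved only in the sense of (3).

An outer step solves approximately

$$u^{n+1}+Bu^{n+1}+b(u^n)+\nu\sinh\frac{u^{n+1}-u^n}{\delta}=f .$$

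For $0<\varepsilon\le1/2$, the parameters are

$$L=\Big\lceil\log\frac3\varepsilon\Big\rceil,\qquad\nu=\frac2{\sinh2L},\qquad\alpha=\frac1{576L},\qquad\Delta_n=\Big(\frac34\Big)^n .$$

**ALGORITHM II.** *Set $a^0=0$ and $u^0=R_1f$. As long as $\Delta_n>\varepsilon$, put $\delta=\Delta_n/(3L)$, evaluate $b(u^n)$, and define for $a\in X$*

$$s(a)=\operatorname{arsinh}\frac{a-b(u^n)}\nu,\qquad F(a)=\delta\,s(a)+R_1(a-a^n).$$

*Starting from $a=a^n$, perform the following steps $16/\alpha$ times.*

1. *Set $V=(\nu/\delta)\cosh s(a)$.*
2. *Compute $z$ by Algorithm I, with $\sigma=1$, $K=300L$ and $\psi=-F(a)$.*
3. *Replace $a$ by $a+\alpha Vz$.*

*Call the result $a^{n+1}$, and set $u^{n+1}=R_1(f-a^{n+1})$.*

**PROPOSITION 1.** *Under* (H1), *the iterates of Algorithm II satisfy*

$$\|u^n-u^*\|\le\Delta_n,\qquad\|a^n\|\le1+\nu\sinh6L. \tag{17}$$

*The algorithm reaches error at most $\varepsilon$ with $O(L)$ evaluations of $b$ and $O(L^4\log L)$ resolvents of $B$.*

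*Proof.* Since $u^0-u^*=R_1b(u^*)$, (17) holds for $n=0$. Suppose it holds for some $n$ with $\Delta=\Delta_n>\varepsilon$.

*The inner iteration.* At the starting point,

$$|\sinh s(a^n)|\le\frac2\nu+\sinh6L=\sinh2L+\sinh6L\le\sinh8L .$$

Hence $\|s(a^n)\|\le8L$ and $\|F(a^n)\|\le8L\delta$. We show that all inner iterates satisfy

$$\|s\|\le200L,\qquad\|F\|\le8L\delta. \tag{18}$$

Suppose (18) holds up to the current iterate. Since $\nu\le1$ and $1/\delta\le3L/\varepsilon\le e^{2L}$, we have $0\le V\le e^{202L}\le2^{K-3}$. Theorem 2 therefore gives $\|P_1^Vz+F\|\le\|F\|/2$, and so $\|z\|\le3\|F\|$.

Put $p=\alpha z/\delta$. Then $\|p\|\le24L\alpha<1/2$, and the next value $s^+$ of $s$ satisfies

$$\sinh s^+=\sinh s+p\cosh s .$$

For fixed real $s$, consider $\gamma(p)=\operatorname{arsinh}(\sinh s+p\cosh s)$ on $|p|\le1/2$. The function $y\mapsto\sqrt{1+y^2}$ is $1$-Lipschitz, so $\cosh\gamma\ge\frac12\cosh s$. Thus $\gamma'=\cosh s/\cosh\gamma\le2$ and $|\gamma''|=(\gamma')^2|\tanh\gamma|\le4$. As $\gamma(0)=s$ and $\gamma'(0)=1$, we obtain

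$$|s^+-s-p|\le2p^2 .$$

The next residual is $F^+=F+\alpha P_1^Vz+\delta(s^+-s-p)$. Consequently

$$\|F^+\|\le\Big(1-\frac\alpha2\Big)\|F\|+\frac{18\alpha^2}{\delta}\|F\|^2\le\Big(1-\frac\alpha4\Big)\|F\|. \tag{19}$$

Also $\|s^+-s\|\le2\|p\|\le6\alpha\|F\|/\delta$. By (19), these increments sum to at most $6\alpha\cdot8L\cdot4/\alpha=192L$. So (18) persists. After $16/\alpha$ steps,

$$\|F(a^{n+1})\|\le e^{-4}\,8L\delta\le\Delta/12 .$$

*The outer iteration.* Let $s$ and $F$ now denote the values at $a^{n+1}$. Put $e=u^n-u^*$ and $y=u^{n+1}-u^*\in D(B)$. The definitions give

$$\delta s=y-e+F,\qquad(I+B)y=b(u^*)-b(u^n)-\nu\sinh s. \tag{20}$$

On the set $\{y>3\Delta/4\}$ we have $\delta s\ge2\Delta/3-e$. There are two cases.

- Where $e\le0$, we get $s\ge2L$. Then $\nu\sinh s\ge2$, and $(I+B)y\le0$.
- Where $e>0$, we have $b(u^*)\le b(u^n)$, and $s\ge-L$ because $e\le\Delta$. Hence
$$(I+B)y\le\nu\sinh L=\frac1{\cosh L}\le\frac{2\varepsilon}3\le\frac{3\Delta}4 .$$

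Lemma 1(iii) gives $y\le3\Delta/4$. The same argument with the signs reversed gives $y\ge-3\Delta/4$.

By (20), $\|\delta s\|\le2\Delta$, so $\|s\|\le6L$. Since $a^{n+1}=b(u^n)+\nu\sinh s$, both parts of (17) hold for $n+1$.

There are $O(L)$ outer steps. Each makes $O(L)$ calls to Algorithm I, and each call costs $O(L^2\log L)$ resolvents. $\square$

### 1.4. The general case

*Proof of Theorem 1.* Put $\sigma=\varepsilon/(16T)$ and $\tau=\varepsilon T/4$. Let $b_0$ be the Yosida approximation $(I-J_A^\tau)/\tau$, truncated to $[-M,M]$. It acts pointwise, is nondecreasing and $1/\tau$-Lipschitz, and costs one resolvent of $A$. Since $J_A^\tau(\bar u+\tau\bar a)=\bar u$ and $\|\bar a\|\le M$,

$$b_0(\bar u+\tau\bar a)=\bar a. \tag{21}$$

Let $v$ be the solution of

$$\sigma v+Bv+b_0(v)=f. \tag{22}$$

We compare it with $\tilde u=R_\sigma(f-\bar a)=\bar u-\sigma R_\sigma\bar u$. From $R_\sigma=B^{-1}(I-\sigma R_\sigma)$ we get $\|R_\sigma\|\le2T$. Also $\|\bar u\|\le2TM$. Hence

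$$\|\tilde u-\bar u\|\le\frac{\varepsilon TM}4,\qquad\|\tilde u-(\bar u+\tau\bar a)\|\le m:=\frac{\varepsilon TM}2 .$$

On the set $\{v-\tilde u>m\}$ we therefore have $v\ge\bar u+\tau\bar a$. On that set, (21) gives

$$(\sigma+B)(v-\tilde u)=\bar a-b_0(v)\le0 .$$

Lemma 1(iii) yields $v-\tilde u\le m$. Likewise $\tilde u-v\le m$. Thus $\|v-\bar u\|\le\frac34\varepsilon TM$.

The substitution $u^*=\sigma v/M$ turns (22) into (16), with operator $B/\sigma$, right side $f/M$ and nonlinearity $b(x,s)=b_0(x,Ms/\sigma)/M$. The operator $B/\sigma$ satisfies (H1), and its resolvents are multiples of resolvents of $B$. Algorithm II, run with tolerance $\varepsilon^2/64$, computes $v$ with error at most

$$\frac M\sigma\cdot\frac{\varepsilon^2}{64}=\frac{\varepsilon TM}4 .$$

Here $L=O(\ell)$, so Proposition 1 gives the stated counts. $\square$

## 2. Application to the evolution equation

### 2.1. Continuous time

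Theorem 1 requires no symmetry. We may therefore include the time derivative in the linear operator.

Let $\Omega$ have finite measure. Let $B$ be a linear maximal monotone operator on $L^2(\Omega)$ whose semigroup satisfies

$$0\le g\le1\quad\Longrightarrow\quad0\le e^{-tB}g\le1. \tag{23}$$

Let $A$ satisfy (H2) on $\Omega_T=(0,T)\times\Omega$, so that the graphs may depend on time. Let $u^0\in L^2(\Omega)$ and $f\in L^2(\Omega_T)$. Solutions are understood in the mild sense, and $\varepsilon,\ell$ are as in Theorem 1.

**THEOREM 3.** *Under these assumptions, suppose that* (2) *has a solution*

$$\bar u(t)=e^{-tB}u^0+\int_0^te^{-(t-s)B}(f-\bar a)(s)\,ds,\qquad\bar a\in A(\bar u),\quad|\bar a|\le M .$$

*Then $\bar u$ can be computed with error at most $\varepsilon TM$ in $L^\infty(\Omega_T)$ from $O(\ell)$ resolvents of $A$, and $O(\ell^4\log\ell)$ pointwise operations and linear Cauchy problems*

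$$\frac{dy}{dt}+By+\sigma y=g, \tag{24}$$

*each with a constant $\sigma\ge0$.*

*Proof.* For $g\in L^\infty(\Omega_T)$, the solution of (24) with $y(0)=0$ is

$$\mathcal R_\sigma g(t)=\int_0^te^{-\sigma(t-s)}e^{-(t-s)B}g(s)\,ds .$$

By (23), $\mathcal R_\sigma$ preserves positivity, $\sigma\mathcal R_\sigma1\le1$ and $\mathcal R_01\le T$. The operator $\mathcal R_0$ is injective, because $y=\mathcal R_0g$ satisfies $y(t)+B\int_0^ty=\int_0^tg$.

Let $\mathcal B=\mathcal R_0^{-1}$. The equation $(\sigma+\mathcal B)y=g$ means $y=\mathcal R_0(g-\sigma y)$, and its unique solution is $y=\mathcal R_\sigma g$. Hence $\mathcal B$ satisfies (H1) on $\Omega_T$, and $\|\mathcal B^{-1}\|\le T$.

One linear Cauchy problem gives the solution $v$ of $dv/dt+Bv=f$, $v(0)=u^0$. The function $\bar y=\bar u-v$ then satisfies

$$\bar a+\mathcal B\bar y=0,\qquad\bar a\in A(v+\bar y).$$

The operator $A(v+\cdot)$ satisfies (H2), and its resolvents are translates of those of $A$. Theorem 1 applies. $\square$

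### 2.2. The backward scheme

The same argument computes the fully implicit scheme

$$\frac{u^j-u^{j-1}}\lambda+Bu^j+a^j=f^j,\qquad a^j\in A(u^j),\qquad1\le j\le n. \tag{25}$$

**COROLLARY 1.** *Assume* (H1) *and* (H2), *and let $u^0,f^j\in X$. Suppose that* (25) *has a solution with $\|a^j\|\le M$ for all $j$. Then all the $u^j$ can be computed with error at most $\varepsilon\,n\lambda M$, using $O(\ell)$ resolvents of $A$ and $O(\ell^4\log\ell)$ resolvents of $B$ per time step. These counts do not depend on $\lambda$ or $n$.*

*Proof.* On $\{1,\dots,n\}\times\Omega$, put $(\mathcal By)^j=(y^j-y^{j-1})/\lambda+By^j$, with $y^0=0$. For $\sigma\ge0$, the equation $(\sigma+\mathcal B)y=g$ is solved by

$$y^j=R_{\sigma+1/\lambda}(g^j+y^{j-1}/\lambda),$$

at the cost of one resolvent per time step. If $0\le g\le1$, induction gives $0\le y^j\le j\lambda$ and $\sigma y^j\le1$. So $\mathcal B$ satisfies (H1) and $\|\mathcal B^{-1}\|\le n\lambda$. Subtract the solution of the linear scheme and apply Theorem 1 as above. $\square$

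## 3. Examples and counter-examples

### 3.1. The obstacle problem

Let $\Omega\subset\mathbb R^d$ be a regular bounded open set, and let $B=-\Delta$ with

$$D(B)=\{u\in H_0^1\cap L^\infty:\Delta u\in L^\infty\}.$$

Let $\beta$ be the normal cone to $[0,\infty)$, and let $f\in L^\infty$. Comparison with a parabola gives $T=(\operatorname{diam}\Omega)^2/8$. The Lewy–Stampacchia inequality $\min(f,0)\le\bar a\le0$ (see [11]) gives $M=\|f\|$.

Theorem 1 thus solves the continuous obstacle problem of [12, § 3.1], for bounded $f$, with $O(\ell^4\log\ell)$ linear problems $\sigma y-\Delta y=g$. Nothing is assumed about the contact set.

The discrete problem is similar. Let $B$ be an invertible matrix with nonpositive off-diagonal entries and nonnegative row sums. At a contact node, $(B\bar u)_i\le0$, so $f_i\le\bar a_i\le0$. Elsewhere $\bar a_i=0$. Again $M=\|f\|$, and the count is independent of the mesh as long as $\|B^{-1}\|$ stays bounded.

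*Remark 2.* For such a matrix, let the graphs be arbitrary, subject to $0\in\beta(i,0)$. Any solution satisfies $B|\bar u|\le|f|$, so $\|\bar u\|\le T\|f\|$. We may then take $M=(1+\kappa)\|f\|$, where $\kappa=T\|B\|$. An error of $\varepsilon T\|f\|$ is therefore reached with $\ell=\log((1+\kappa)/\varepsilon)$ in Theorem 1. This covers thin obstacles, friction laws and homogeneous Dirichlet conditions on an arbitrary set of nodes.

### 3.2. A hyperbolic obstacle problem

As in [12, § 3.3], let $\Omega=(0,1)$ and $Bu=du/dx$, here on the Lipschitz functions vanishing at $0$. The constraint is $u\le0$. Assumption (H1) holds, and $T=1$.

For bounded $f$, put $\Phi(x)=\int_0^xf$. The solution is $\bar u(x)=\Phi(x)-\max_{[0,x]}\Phi$, and $0\le\bar a\le\max(f,0)$. So Theorem 1 applies with $M=\|f\|$, although $B$ is neither symmetric nor coercive in $L^2$.

### 3.3. Two counter-examples

The first example shows that no choice of parameters in the classical algorithms can give Theorem 1.

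**PROPOSITION 2.** *For every $k\ge1$ there is a problem satisfying* (H1)–(H3), *with $T=1$ and $M=1+k$, which has the following property. Let $u$ be obtained from $f$ by linear combinations with scalar coefficients, resolvents of $A$, and $n$ applications of $B$ or its resolvents. If $\|u-\bar u\|\le1/8$, then $n\ge\sqrt k/3$.*

Such methods therefore need at least a constant times $\varepsilon^{-1/2}$ steps in the worst case. They include the Peaceman–Rachford and Douglas–Rachford algorithms started from $0$, with arbitrary variable steps and arbitrary scalar extrapolation.

*Proof.* Let $\Omega=(0,1)^2$, with points $(p,q)$, and let $Z=\{q<p\}$. Let $\Pi$ be the operator of averaging in $q$, and put $B=I+k(I-\Pi)$ and $f=1$. Let the graph $\beta$ be $\{0\}\times\mathbb R$ on $Z$, and $\mathbb R\times\{0\}$ elsewhere. Then $J_A^\lambda$ is multiplication by $1_{Z^c}$, and

$$R_\sigma=\frac{\Pi}{\sigma+1}+\frac{I-\Pi}{\sigma+1+k},\qquad\bar u=\frac{1_{Z^c}}{1+kp},\qquad0\le\bar a\le1+k .$$

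The formula for $R_\sigma$ holds also for $\sigma=0$, and the hypotheses follow.

Consider functions which are polynomials in $p$ on each of $Z$ and $Z^c$. The operator $\Pi$ raises their degree by at most one, and $J_A^\lambda$ does not raise it. Hence $u$ coincides on $Z^c$ with a polynomial $\pi(p)$ of degree at most $n$.

The error bound gives $|\pi|\le9/8$ on $[0,1]$ and $\pi(0)-\pi(1/k)\ge1/4$. Markov's inequality on $[0,1]$ states that $\max|\pi'|\le2n^2\max|\pi|$. It gives $k/4\le9n^2/4$. $\square$

The second example shows that monotonicity cannot replace (H1), even if arbitrary computations are allowed between the resolvents. It uses the standard resisting oracle argument [13], [19].

**PROPOSITION 3.** *Let $n\ge1$, $m=n+2$, $T=2\sqrt m$ and $M=8m^2$. Consider any deterministic algorithm on $\mathbb R^{4m}$ which accesses $B$ only through $n$ applications of $B$ or its resolvents. There is a problem satisfying* (H2) *and* (H3), *with $B$ symmetric positive definite, on which its error is at least $TM/(64m^4)$.*

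*Proof.* Write $\mathbb R^{4m}=\mathbb R^{2m}\times\mathbb R^{2m}$, and let $A$ be the normal cone to the first factor. Let $f=e_1$ be the first coordinate vector. We shall choose orthonormal vectors $e_1,\dots,e_m$ in the first factor and $e_1',\dots,e_m'$ in the second. The vectors

$$q_j=\tfrac12(e_j+e_j'-e_{j+1}+e_{j+1}'),\qquad1\le j<m,$$

are then orthonormal. Let $\Pi$ be the orthogonal projection onto their span, and let $B=I+M\Pi$. Each query can be answered by one application of $\Pi$.

Fix $e_1'$. When the $i$th query vector $x_i$ is presented, choose $e_{i+1}$ and $e_{i+1}'$ orthogonal to $x_1,\dots,x_i$ and to the vectors already chosen. Use $\sum_{j\le i}(q_j,x_i)q_j$ as the value of $\Pi x_i$. Treat the output $u$ as $x_{n+1}$ when choosing $e_m$ and $e_m'$. Each choice imposes fewer than $2m$ linear conditions, so it is possible. All answers agree with the final $\Pi$, and $(u,e_m)=0$.

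The solution is $\bar u=\sum c_je_j$, where

$$\sum_{j=1}^mc_je_j+\frac M4\sum_{j=1}^{m-1}(c_j-c_{j+1})(e_j-e_{j+1})=e_1 .$$

The maximum principle for this tridiagonal system gives $c_j\ge0$. Summing its equations gives

$$\sum_jc_j=1,\qquad\frac M4(c_j-c_{j+1})=\sum_{i>j}c_i\in[0,1].$$

Hence $c_1\ge1/m$ and $c_m\ge1/m-4m/M=1/(2m)$. The Euclidean error is at least $c_m$, so

$$\|u-\bar u\|\ge\frac1{4m^{3/2}}=\frac{TM}{64m^4}.$$

It remains to check (H3). The Euclidean norm of $B^{-1}$ is at most $1$, so $\|B^{-1}\|\le2\sqrt m$. The multiplier $\bar a$ is the second component of $-M\Pi\bar u$, and $\bar u$ has Euclidean norm at most $1$. Hence $\|\bar a\|\le M$. $\square$

## 4. Conclusion

Under (H1)–(H3), a nonlinear constrained problem costs only polylogarithmically many unconstrained linear problems with constant shifts. Any exact solver for these linear problems, such as a fast transform, can be used unchanged. Under the assumptions of Theorem 3, the same is true of the evolution equation on a whole time interval.

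These are complexity results in exact arithmetic. The constants in our proofs are large, we have made no numerical experiments, and we claim no practical advantage for Algorithm II with the stated parameters. We do not know the best exponent of $\ell$ in Theorem 1. Nonlinear operators $B$ and constraints on the gradient are not covered.
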